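\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[small]{titlesec}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\setlist{noitemsep,topsep=2pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\row}{\mathbf{r}}
\newcommand{\col}{\mathbf{c}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\snake}{\textsc{Snake}}
\newcommand{\Plazy}{P_{\mathrm{lazy}}}

\title{\bf Rapid Mixing of the Snake Algorithm:\\ A Short Proof for All Feasible Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \snake{} algorithm of Nie, Wang and Zhang samples binary matrices with prescribed row and column sums. They deduce that its lazy version mixes rapidly for all feasible margins from the swap-chain theorem of Fu, Qin and Wang. We give a short proof that does not assume this theorem. The difficulty lies in an inequality for matrices with three rows. Its two earlier proofs separate column labels from column counts and analyze the two parts by different methods. We obtain it from one path-coupling argument on the matrices themselves, in which coupled matrices are at most two swaps apart. We also reprove the $\Theta(\sqrt n\log n)$ mixing time on permutation matrices, with a short trace computation in place of the character estimates of Hough and of Larsen and Shalev.
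\end{abstract}

\section{Introduction}\label{sec:intro}

Presence--absence tables in ecology, item responses in psychometrics and bipartite networks are all recorded as binary matrices. To judge whether a pattern in such data is surprising, one compares the observed matrix with a uniformly random one having the same row and column sums. The random matrix is usually produced by a Markov chain, so the test is reliable only if the chain mixes in reasonable time.

The classical choice is the swap chain \citep{besag}, which changes four entries at a time. Curveball \citep{verhelst,strona} resamples two whole rows, and the \snake{} algorithm of \citet{nwz} flips a random alternating loop. The general guarantee for \snake{} is Theorem~8 of that paper: on $m\times n$ matrices with any feasible margins, the lazy chain has spectral gap at least $1/(mn\max\{m,n\}^3)$. This is the theorem we set out to simplify.

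Its proof is a brief comparison with the swap chain, and the work lies in the swap chain's own gap. Rapid mixing of that chain was conjectured by \citet{ktv} and was long known only for special margins; see \citet{erdos}. \citet{fqw} proved it in general. They pass from swaps to row-pair updates, reduce to three rows by the method of \citet{caputo}, and prove a sharp three-row inequality. We know of two proofs of this last step.
\begin{itemize}
\item \citet[Section~5]{fqw} first treat functions of the \emph{counts}, which record how many columns of each sum a row occupies. They compute the law of the counts and use log-concavity to build a monotone coupling. All other functions are handled through Johnson harmonics. The argument takes about nine pages.
\item \citet[Section~3]{openai} gives the simplest proof that we know, in three lemmas. The first fixes the counts and uses the spectral decomposition of an auxiliary transposition Laplacian, inspired by \citet{cll}. The second retains the analysis of the counts. The third joins the two by conditioning the variance, and a duality step then gives the inequality.
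\end{itemize}

We keep the outer reductions of Fu, Qin and Wang and prove the three-row inequality by one coupling argument (Lemma~\ref{lem:three}). The counts are never introduced, so there is no law to compute, no log-concavity or stochastic ordering, and no decomposition of the function space or of the variance. Two ingredients are borrowed. Bounding an eigenvalue through the largest increment of an eigenfunction is the usual link between coupling and spectral gaps \citep{bubley,chen}, and both earlier proofs apply it to the counts. The fact that exchanging two columns of equal sum changes at most two of the three rows is used by \citet{openai}. What we add is a coupling for columns of unequal sum whose only extra cost is one swap between columns of equal sum. That cost turns out to be zero.

We also simplify the other mixing result of \citet[Theorem~7]{nwz}, which concerns permutation matrices. Its proof relies on \citet{hough}, and through that paper on \citet{larsen}. We use instead a character bound of the type found by \citet{roichman}, and show that for a single cycle it follows in two paragraphs from textbook facts (Lemma~\ref{lem:character}).

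Section~\ref{sec:snake} sets up the chain, and Section~\ref{sec:theory} states the results and explains the ideas. Complete proofs are in Appendix~\ref{app:proofs}. The main result, Theorem~\ref{thm:main}, needs only Appendices~\ref{app:correct} and~\ref{app:main}. We do not revisit the move-size and cost estimates of \citet{nwz}.

\section{The Snake Algorithm}\label{sec:snake}

We first fix notation. Let $\Sigma=\Sigma(\row,\col)$ be the set of binary $m\times n$ matrices with row sums $\row=(r_1,\dots,r_m)$ and column sums $\col=(c_1,\dots,c_n)$. The margins are always \emph{feasible}, meaning that $\Sigma\ne\varnothing$. They are \emph{active} if $0<r_i<n$ and $0<c_j<m$ for all $i,j$. The algorithm is defined for active margins; constant rows and columns are deleted beforehand. Put $d=\max\{m,n\}$.

Inner products and variances of real functions on $\Sigma$ refer to the uniform law $U$. For self-adjoint operators, $A\succeq B$ means that $A-B$ is positive semidefinite.

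\subsection{Swaps and row-pair updates}\label{sec:fibers}

A \emph{swap} replaces a submatrix $\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$ by $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, or conversely. We write $X\sim Y$ if $X$ and $Y$ differ by one swap.

For a pair of rows $\theta=\{a,b\}$, the \emph{$\theta$-fiber} of $X$ consists of the matrices in $\Sigma$ that agree with $X$ outside these rows. The set $T$ of columns in which rows $a$ and $b$ differ is the same throughout the fiber. So is the number $k$ of ones that row $a$ has in $T$. Recording the positions of these ones identifies the fiber with the family of all $k$-subsets of $T$.

Let $E_\theta f(X)$ be the average of $f$ over the $\theta$-fiber of $X$. Both $E_\theta$ and $R_\theta=I-E_\theta$ are orthogonal projections.

\subsection{One step as a random walk}

Associate with $X\in\Sigma$ a directed graph $G_X$ whose vertices are the rows and the columns. It has an arc from column $j$ to row $i$ if $X(i,j)=1$, and the opposite arc if $X(i,j)=0$. Row $i$ has out-degree $n-r_i$ and column $j$ has out-degree $c_j$, whatever $X$ is. Reversing a directed cycle preserves these degrees and hence the margins. A swap is the reversal of a $4$-cycle.

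In this language, one step of \snake{} \citep[Algorithm~1]{nwz} is as follows.
\begin{enumerate}
\item Pick one of the $mn$ arcs uniformly, say $v_0\to v_1$.
\item Walk on from $v_1$ along uniformly chosen outgoing arcs until a vertex appears twice in $v_0,v_1,v_2,\dots$.
\item Reverse the directed cycle that has just closed.
\end{enumerate}
We write $P$ for this kernel, called the raw chain, and $\Plazy=(I+P)/2$.

\section{Theoretical analysis}\label{sec:theory}

The spectral gap of a reversible kernel is one minus its second largest eigenvalue. Its $\epsilon$-mixing time is the first time at which the chain is within total-variation distance $\epsilon$ of stationarity from every starting state.

\subsection{Correctness}

The first statement is Theorem~1 of \citet{nwz}, together with the transition estimate needed later. We prove it so that nothing is assumed from that paper.

\begin{theorem}\label{thm:correct}
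For active margins, $P$ is symmetric and irreducible, so $U$ is its unique stationary law. Moreover, $P(X,Y)\ge 4/(mnd^3)$ whenever $X\sim Y$.
\end{theorem}

As in the original argument, symmetry comes from running the closing cycle backwards, and irreducibility from the connectivity of $\Sigma$ under swaps. See Appendix~\ref{app:correct}.

\subsection{Mixing time}

We begin with the case in which the order of the mixing time is known exactly.

\begin{theorem}[Permutation matrices]\label{thm:perm}
Let $m=n$ and $\row=\col=\mathbf 1_n$. For each fixed $0<\epsilon<1$, the $\epsilon$-mixing time of the raw chain is $\Theta(\sqrt n\log n)$ as $n\to\infty$.
\end{theorem}

Here a step multiplies by a random cycle whose length is of order $\sqrt n$. The lower bound counts the labels that have never moved. For the upper bound, a character at an $\ell$-cycle is bounded by the number of trivial and sign components under $S_h$, where $h\approx\ell/2$. This number decays geometrically in $h$. The details are in Appendix~\ref{app:perm}.

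We now turn to the main result.

\begin{theorem}[All feasible margins]\label{thm:main}
For all feasible active margins,
\[
\gap(\Plazy)\ge\frac{4}{mnd^3}.
\]
Hence, for $0<\epsilon<1$, the $\epsilon$-mixing time of $\Plazy$ is at most
\[
mnd^3\bigl(\log|\Sigma|+\log\epsilon^{-1}\bigr)\le mnd^3\bigl(mn\log2+\log\epsilon^{-1}\bigr).
\]
\end{theorem}

This contains Theorem~8 of \citet{nwz}. The extra factor $4$ only reflects the four arcs at which a $4$-cycle can be started.

To see the idea, take three rows and an eigenfunction $f$ of $\sum_\theta E_\theta$ with eigenvalue $\mu>2$. We must show that $f$ is constant. Let $\beta$ be the largest change of $f$ under a swap, and $\alpha$ the largest change under a swap between columns of equal sum. A swap is erased by one of the three updates. Coupling the other two gives
\begin{equation}\label{eq:ab}
\mu\alpha\le2\alpha,\qquad \mu\beta\le2(\alpha+\beta).
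\end{equation}
Thus $\alpha=0$, and then $\beta=0$. Appendix~\ref{app:main} proves \eqref{eq:ab} and the two short reductions that lead from it to the theorem.

\section{Conclusion}

Rapid mixing of \snake{} for all margins follows from a coupling on three rows and elementary linear algebra. The same proof recovers the sharp swap-chain bound of \citet{fqw}. It uses only the $4$-cycles among the moves of \snake{}, while Theorem~\ref{thm:perm} shows how much the long cycles can contribute. The problem of sharp bounds for wider classes of margins, raised by \citet{nwz}, is not settled here.

\appendix
\section{Proofs of the theoretical results}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:correct}}\label{app:correct}

\begin{lemma}[\citealp{ryser}]\label{lem:ryser}
For any feasible margins, swaps connect $\Sigma$.
\end{lemma}

\begin{proof}
Let $X,Y\in\Sigma$. The arcs of $G_X$ that are reversed in $G_Y$ enter and leave each vertex equally often, so they split into directed cycles. It suffices to reverse one directed cycle by swaps, and we induct on its length. Length four is a swap. A longer cycle has a chord, since every row is joined to every column. The chord forms a shorter directed cycle with one of the two parts into which it cuts the cycle. After this is reversed, the chord forms a shorter directed cycle with the other part. Reversing that one too restores the chord and completes the reversal.
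\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:correct}]
A step from $X$ to $Y$ follows a path $v_0,\dots,v_{k-1},v_p$ in $G_X$, where $v_0,\dots,v_{k-1}$ are distinct and $0\le p<k$. Its probability is
\[
\frac1{mn}\prod_{i=1}^{k-1}\frac1{\operatorname{outdeg}(v_i)}.
\]
The path $v_0,\dots,v_p,v_{k-1},v_{k-2},\dots,v_{p+1},v_p$ in $G_Y$ is a step from $Y$ to $X$ with the same probability. This correspondence is an involution, so $P(X,Y)=P(Y,X)$.

If $X\sim Y$, there are four paths that start on the relevant $4$-cycle and go once around it. Each has probability at least $1/(mnd^3)$. Irreducibility now follows from Lemma~\ref{lem:ryser}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:perm}}\label{app:perm}

We first derive the description of a step given by \citet{nwz}. In a permutation matrix, the only arc leaving a column goes to the row containing its one. Give the column the label of that row. Whether the first arc is a zero or a one, the walk visits labels $x_1,x_2,\dots$, where $x_1$ is uniform and $x_{s+1}$ is uniform among the labels other than $x_s$. If the first repetition is $x_{K+1}=x_p$, the step multiplies the current permutation by the cycle $(x_p\,\cdots\,x_K)$.

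Let $\Lambda$ be the length of this cycle. Given $K$, it is uniform on $\{2,\dots,K\}$. Given $\Lambda$, the cycle is uniform among all $\Lambda$-cycles, by symmetry. The chain is a random walk on $S_n$, so we may start it at the identity.

\begin{lemma}[Cycle length]\label{lem:length}
For $n\ge3$,
\[
\bE\Lambda^2=O(n),\qquad \bP(\Lambda\ge\sqrt n/2)\ge\tfrac14,\qquad |\bE(-1)^\Lambda|\le\tfrac34.
\]
\end{lemma}

\begin{proof}
For $2\le k\le n$ we have $\bP(K\ge k)=\prod_{i=0}^{k-2}\bigl(1-\frac i{n-1}\bigr)$. This lies between $1-y$ and $e^{-y}$, where $y=\frac{(k-1)(k-2)}{2(n-1)}$. The upper bound gives $\bE\Lambda^2\le\bE K^2=O(n)$. The lower bound gives $\bP(K\ge\sqrt n)\ge\frac12$, and $\bP(\Lambda\ge K/2\mid K)\ge\frac12$. Finally, $|\bE(-1)^\Lambda|\le\bE\frac1{K-1}\le\frac34$, since $\bP(K=2)\le\frac12$.
\end{proof}

For a partition $\lambda$ of $n$, let $V_\lambda$ be the corresponding irreducible unitary representation of $S_n$. Write $d_\lambda$ for its dimension and $\chi_\lambda(\ell)$ for its character at an $\ell$-cycle. We use three classical facts; see \citet{sagan} for the first two and \citet{jucys} or \citet{fow} for the third.
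\begin{enumerate}[label=(F\arabic*)]
\item The restriction of $V_\lambda$ to $S_h$ contains $V_\nu$ whenever the $h$-box diagram $\nu$ lies inside $\lambda$. Tensoring with the sign representation replaces $\lambda$ by its transpose $\lambda'$.
\item An irreducible character of $S_\ell$ takes the value $\pm1$ at an $\ell$-cycle if its diagram is a hook, and the value $0$ otherwise.
\item Each eigenvalue of $J=\sum_{i=2}^n(1\;i)$ on $V_\lambda$ is the column index minus the row index of a box of $\lambda$. In particular $J\preceq(\lambda_1-1)I$.
\end{enumerate}

\begin{lemma}[Character bound]\label{lem:character}
Let $j=n-\max\{\lambda_1,\lambda_1'\}$. For $2\le\ell\le n$,
\[
|\chi_\lambda(\ell)|\le d_\lambda\Bigl(1-\frac j{2n}\Bigr)^{\lfloor\ell/2\rfloor-1}.
\]
\end{lemma}

\begin{proof}
Let $a_k$ and $a_k'$ be the multiplicities of the trivial and sign representations of $S_k$ in $V_\lambda$, so that $a_2+a_2'=d_\lambda$. A hook with $\ell$ boxes has a row or a column of length at least $h=\lfloor\ell/2\rfloor+1$. Decomposing $V_\lambda$ under $S_\ell$ and using (F2) and (F1), we get
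\[
|\chi_\lambda(\ell)|\le\text{number of hook summands}\le a_h+a_h'.
\]
It remains to show that $a_{k+1}\le(1-\frac j{2n})a_k$ for $2\le k<n$. The same bound for $a_k'$ then follows by passing to $\lambda'$.

Let $\Pi=\frac1{k!}\sum_{g\in S_k}g$, an orthogonal projection of trace $a_k$. By conjugation, $b=\tr\bigl((x\;y)\Pi\bigr)$ is the same for all $x\le k<y$. Splitting $S_{k+1}$ into cosets of $S_k$ gives
\[
(k+1)a_{k+1}=a_k+kb,
\]
while (F3) gives
\[
(k-1)a_k+(n-k)b=\tr(J\Pi)\le(\lambda_1-1)a_k.
\]
So $b\le\frac{\lambda_1-k}{n-k}a_k\le(1-\frac jn)a_k$, and $a_{k+1}\le(1-\frac k{k+1}\cdot\frac jn)a_k\le(1-\frac j{2n})a_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:perm}]
\emph{Upper bound.} Take $t=\lceil120\sqrt n\log n\rceil$ steps, with cycle lengths $\Lambda_1,\dots,\Lambda_t$, and put $W=\sum_i(\lfloor\Lambda_i/2\rfloor-1)$. By Lemma~\ref{lem:length} and Chebyshev's inequality, with probability $1-o(1)$ at least $t/8$ of the lengths are $\sqrt n/2$ or more. For large $n$ each of these adds at least $\sqrt n/5$ to $W$, and then $W\ge3n\log n$.

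Condition on the lengths. Let $Q$ be the law of the product, and let $U^*$ be uniform on the permutations of the same parity as the product. The Fourier transforms of $Q$ and $U^*$ agree at the trivial and sign representations, which are those with $j=0$. The transform of $U^*$ vanishes at all others. A standard tableau is determined by its part below the first row, so
\[
\sum_{\lambda:\,\lambda_1=n-j}d_\lambda^2\le\binom nj^2j!\le n^{2j},
\]
and likewise for $\lambda_1'=n-j$. We apply Cauchy--Schwarz and Plancherel as in \citet{ds81}, followed by Lemma~\ref{lem:character}. When $W\ge3n\log n$, this yields
\[
4\|Q-U^*\|_\TV^2\le\sum_{\lambda:\,j\ge1}d_\lambda^2\prod_{i=1}^t\Bigl(\frac{\chi_\lambda(\Lambda_i)}{d_\lambda}\Bigr)^2
\le2\sum_{j\ge1}n^{2j}e^{-jW/n}\le\frac2{n-1}.
\]
The average of $U^*$ over all length sequences is at distance $\frac12|\bE(-1)^\Lambda|^t=o(1)$ from $U$. Hence the distance to $U$ at time $t$ is $o(1)$.

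\emph{Lower bound.} Take $t=\lfloor c\sqrt n\log n\rfloor$, and let $F$ count the labels that lie in none of the $t$ cycles. A given label avoids one cycle with probability $q=1-\bE\Lambda/n=1-O(n^{-1/2})$. So $\bE F=nq^t\ge\sqrt n$ for large $n$, if $c>0$ is a small enough constant. Two given labels both avoid one cycle with probability at most
\[
\bE(1-\Lambda/n)^2=q^2+\Var(\Lambda)/n^2=q^2\bigl(1+O(1/n)\bigr).
\]
Since $t=o(n)$, it follows that $\bE F(F-1)\le(1+o(1))(\bE F)^2$. By Chebyshev's inequality, the walk has at least $\sqrt n/2$ fixed points with probability $1-o(1)$. A uniform permutation has one fixed point on average, so under $U$ this event has probability at most $2/\sqrt n$. The distance to $U$ at time $t$ is therefore $1-o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

The three lemmas below hold for all feasible margins, active or not. The first is the three-row inequality of \citet[Theorem~5.1]{fqw}.

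\begin{lemma}[Three rows]\label{lem:three}
Let $m=3$. If $\sum_\theta E_\theta f=\mu f$ with $\mu>2$, then $f$ is constant.
\end{lemma}

\begin{proof}
Call a swap \emph{neutral} if its two columns have the same sum. Let $\alpha$ be the maximum of $|f(X)-f(Y)|$ over neutral swaps and $\beta$ the maximum over all swaps, an empty maximum being $0$.

Suppose that $X$ and $Y$ differ by a swap in columns $u,v$. In the identity
\[
\mu\bigl(f(X)-f(Y)\bigr)=\sum_\theta\bigl(E_\theta f(X)-E_\theta f(Y)\bigr),
\]
the term indexed by the two swapped rows is zero. We claim that each of the other two terms has absolute value at most $\alpha$ if the swap is neutral, and at most $\alpha+\beta$ otherwise. The claim gives \eqref{eq:ab}, hence $\alpha=\beta=0$, and $f$ is then constant by Lemma~\ref{lem:ryser}.

To prove the claim, number the rows so that $\theta=\{2,3\}$ and the swap involves row~$1$. Let $\mathcal F_X$ and $\mathcal F_Y$ be the two $\theta$-fibers. They consist of the matrices whose first row is that of $X$ and that of $Y$, respectively.

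\emph{Neutral swap.} Exchanging columns $u$ and $v$ is a bijection from $\mathcal F_X$ to $\mathcal F_Y$. Two binary columns of length three with equal sums differ in zero or two places. So the bijection changes each matrix by at most one neutral swap, and the two averages of $f$ differ by at most $\alpha$.

\emph{Other swap.} Neither column is constant, so we may take $c_u=1$ and $c_v=2$. Interchanging $X$ and $Y$ if necessary, we may also take $X(1,u)=1$ and $X(1,v)=0$. Throughout $\mathcal F_X$, columns $u$ and $v$ are then $(1,0,0)^\top$ and $(0,1,1)^\top$. Throughout $\mathcal F_Y$, each of them has a single one below row~$1$. Record the ones of row~$2$ as in Section~\ref{sec:fibers}. If $\mathcal F_X$ corresponds to the $k$-subsets of $T$, then $\mathcal F_Y$ corresponds to the $(k+1)$-subsets of $T\cup\{u,v\}$.

Draw $Y'\in\mathcal F_Y$ uniformly, with subset $S'$, and change it in two stages.
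\begin{enumerate}[label=(\roman*)]
\item If one of rows $2,3$ has ones in both $u$ and $v$, pick uniformly a column $w\in T$ in which that row has a zero. (One exists: $|S'\cap T|=k-1<|T|$ if it is row~$2$, and $|S'\cap T|=k+1>0$ if it is row~$3$.) Since $c_w\in\{1,2\}$, one of $u,v$ has the same sum as $w$. Swap in that column and $w$, using rows $2,3$. This swap is neutral.
\item Now exactly one of rows $2,3$ reads $(1,0)$ in columns $(u,v)$, while row~$1$ reads $(0,1)$. Swap these four entries. The result $X'$ lies in $\mathcal F_X$.
\end{enumerate}
For example, if $c_w=1$ and row~$2$ has both ones, columns $(u,v,w)$ change as follows:
\[
\begin{pmatrix}0&1&0\\1&1&0\\0&0&1\end{pmatrix}
\xrightarrow{\ \text{(i)}\ }
\begin{pmatrix}0&1&0\\0&1&1\\1&0&0\end{pmatrix}
\xrightarrow{\ \text{(ii)}\ }
\begin{pmatrix}1&0&0\\0&1&1\\0&1&0\end{pmatrix}.
\]
The subset describing $X'$ is $S'\cap T$, with one uniformly chosen element added or removed when this is needed to reach size $k$. Its law is invariant under all permutations of $T$, so $X'$ is uniform on $\mathcal F_X$. Since $|f(X')-f(Y')|\le\alpha+\beta$, taking expectations proves the claim.
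\end{proof}

The passage to $m$ rows is the squaring argument of \citet{caputo}, as used by \citet[Lemma~4.1]{fqw}.

\begin{lemma}[Any number of rows]\label{lem:rows}
For every $f$, we have $\Var(f)\le\sum_\theta\langle f,R_\theta f\rangle$.
\end{lemma}

\begin{proof}
Put $H=\sum_\theta R_\theta$, and $H_B=\sum_{\theta\subset B}R_\theta$ for each set $B$ of three rows. Fixing the rows outside $B$ partitions $\Sigma$ into three-row spaces with fixed margins. On each of them, Lemma~\ref{lem:three} shows that $H_B=3I-\sum_{\theta\subset B}E_\theta$ has no nonzero eigenvalue below $1$. Thus $H_B^2\succeq H_B$.

The update $E_\theta$ reads and changes only the rows in $\theta$. For disjoint $\theta,\theta'$, the projections $R_\theta$ and $R_{\theta'}$ therefore commute, and $R_\theta R_{\theta'}\succeq0$. Two distinct pairs that meet lie in exactly one triple, so
\[
H^2-H=\sum_{\theta\ne\theta'}R_\theta R_{\theta'}
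=\sum_B(H_B^2-H_B)+\sum_{\theta\cap\theta'=\varnothing}R_\theta R_{\theta'}\succeq0.
\]
As $H\succeq0$, its nonzero eigenvalues are at least $1$. A function in its kernel is constant on every fiber, hence constant by Lemma~\ref{lem:ryser}.
\end{proof}

Next we return from row pairs to swaps, a comparison also made by \citet{ck} and \citet{fqw}. A weak form of the Bernoulli--Laplace gap \citep{ds87} suffices, and it follows from symmetry. For a row pair $\theta$ and a column pair $\phi$, let $s_{\theta,\phi}$ be the involution of $\Sigma$ that makes the swap in this position if possible and otherwise does nothing. Then $D_{\theta,\phi}f=\frac12(f-f\circ s_{\theta,\phi})$ defines an orthogonal projection.

\begin{lemma}[Two rows]\label{lem:two}
For every $\theta$, we have $\sum_\phi D_{\theta,\phi}\succeq R_\theta$.
\end{lemma}

\begin{proof}
Work on one $\theta$-fiber, viewed as the $k$-subsets of $T$. There $s_{\theta,\phi}$ transposes the two elements of $\phi$ if $\phi\subset T$, and is the identity otherwise. So $A=\sum_\phi D_{\theta,\phi}$ commutes with all permutations of $T$, and hence with each $D_{\theta,\phi}$.

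Let $Ag=\mu g$ with $g$ nonconstant. Then $h=D_{\theta,\phi}g\ne0$ for some $\phi$, and
\[
\mu\|h\|^2=\langle h,Ah\rangle\ge\langle h,D_{\theta,\phi}h\rangle=\|h\|^2.
\]
Thus $A$ vanishes on constants and is at least $I$ on their orthogonal complement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemmas~\ref{lem:rows} and~\ref{lem:two} give
\begin{equation}\label{eq:poincare}
\Var(f)\le\sum_{\theta,\phi}\|D_{\theta,\phi}f\|^2
=\frac1{4|\Sigma|}\sum_X\sum_{Y\sim X}\bigl(f(X)-f(Y)\bigr)^2.
\end{equation}
Together with Theorem~\ref{thm:correct}, this shows that
\[
\langle f,(I-\Plazy)f\rangle=\frac1{4|\Sigma|}\sum_{X,Y}P(X,Y)\bigl(f(X)-f(Y)\bigr)^2\ge\frac4{mnd^3}\Var(f),
\]
which is the bound on the gap.

A lazy reversible chain with uniform stationary law and gap $\gamma$ is within total-variation distance $|\Sigma|e^{-\gamma t}$ of $U$ after $t$ steps \citep[Section~12.2]{lp}. The mixing time is therefore at most $\lceil N/4\rceil$, where $N=mnd^3\log(|\Sigma|/\epsilon)$. Active margins force $m,n\ge2$, and $|\Sigma|\ge2$ because a \snake{} step always moves. So $N\ge2$ and $\lceil N/4\rceil\le N$. The last inequality of the theorem holds because $|\Sigma|\le2^{mn}$.
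\end{proof}

The swap chain moves to each $Y\sim X$ with probability $\binom m2^{-1}\binom n2^{-1}$. By the same computation, \eqref{eq:poincare} shows that its lazy version has gap at least this number, which is the theorem of \citet{fqw}.

\begin{thebibliography}{99}\small

\bibitem[Besag and Clifford(1989)]{besag}
J.~Besag and P.~Clifford. Generalized Monte Carlo significance tests. \emph{Biometrika}, 76:633--642, 1989.

\bibitem[Bubley and Dyer(1997)]{bubley}
R.~Bubley and M.~Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. In \emph{Proc.\ 38th FOCS}, 223--231, 1997.

\bibitem[Caputo(2008)]{caputo}
P.~Caputo. On the spectral gap of the Kac walk and other binary collision processes. \emph{ALEA}, 4:205--222, 2008.

\bibitem[Carlen et~al.(2006)]{cll}
E.~Carlen, E.~H. Lieb, and M.~Loss. An inequality of Hadamard type for permanents. \emph{Methods Appl.\ Anal.}, 13:1--18, 2006.

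\bibitem[Carstens and Kleer(2017)]{ck}
C.~J. Carstens and P.~Kleer. Comparing the switch and Curveball Markov chains for sampling binary matrices with fixed marginals. arXiv:1709.07290, 2017.

\bibitem[Chen(1998)]{chen}
M.-F. Chen. Trilogy of couplings and general formulas for lower bound of spectral gap. In \emph{Probability Towards 2000}, 123--136. Springer, 1998.

\bibitem[Diaconis and Shahshahani(1981)]{ds81}
P.~Diaconis and M.~Shahshahani. Generating a random permutation with random transpositions. \emph{Z.\ Wahrsch.\ Verw.\ Gebiete}, 57:159--179, 1981.

\bibitem[Diaconis and Shahshahani(1987)]{ds87}
P.~Diaconis and M.~Shahshahani. Time to reach stationarity in the Bernoulli--Laplace diffusion model. \emph{SIAM J.\ Math.\ Anal.}, 18:208--218, 1987.

\bibitem[Erd\H{o}s et~al.(2022)]{erdos}
P.~L. Erd\H{o}s, C.~Greenhill, T.~R. Mezei, I.~Mikl\'os, D.~Solt\'esz, and L.~Soukup. The mixing time of switch Markov chains: a unified approach. \emph{European J.\ Combin.}, 99:103421, 2022.

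\bibitem[Flatto et~al.(1985)]{fow}
L.~Flatto, A.~M. Odlyzko, and D.~B. Wales. Random shuffles and group representations. \emph{Ann.\ Probab.}, 13:154--178, 1985.

\bibitem[Fu et~al.(2026)]{fqw}
W.~Fu, Q.~Qin, and G.~Wang. Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636, 2026.

\bibitem[Hough(2016)]{hough}
B.~Hough. The random $k$ cycle walk on the symmetric group. \emph{Probab.\ Theory Related Fields}, 165:447--482, 2016.

\bibitem[Jucys(1974)]{jucys}
A.-A.~A. Jucys. Symmetric polynomials and the center of the symmetric group ring. \emph{Rep.\ Math.\ Phys.}, 5:107--112, 1974.

\bibitem[Kannan et~al.(1999)]{ktv}
R.~Kannan, P.~Tetali, and S.~Vempala. Simple Markov-chain algorithms for generating bipartite graphs and tournaments. \emph{Random Structures Algorithms}, 14:293--308, 1999.

\bibitem[Larsen and Shalev(2008)]{larsen}
M.~Larsen and A.~Shalev. Characters of symmetric groups: sharp bounds and applications. \emph{Invent.\ Math.}, 174:645--687, 2008.

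\bibitem[Levin and Peres(2017)]{lp}
D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}, 2nd edition. AMS, 2017.

\bibitem[Nie et~al.(2026)]{nwz}
Z.~Nie, G.~Wang, and P.~Zhang. The Snake algorithm: a rejection-free sampler for binary matrices with fixed margins. arXiv:2608.17531, 2026.

\bibitem[OpenAI(2026)]{openai}
OpenAI. Polynomial mixing of the switch chain for every graphical degree sequence. Preprint, \texttt{github.com/openai/math}, September 2026.

\bibitem[Roichman(1996)]{roichman}
Y.~Roichman. Upper bound on the characters of the symmetric groups. \emph{Invent.\ Math.}, 125:451--485, 1996.

\bibitem[Ryser(1957)]{ryser}
H.~J. Ryser. Combinatorial properties of matrices of zeros and ones. \emph{Canad.\ J.\ Math.}, 9:371--377, 1957.

\bibitem[Sagan(2001)]{sagan}
B.~E. Sagan. \emph{The Symmetric Group}, 2nd edition. Springer, 2001.

\bibitem[Strona et~al.(2014)]{strona}
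G.~Strona, D.~Nappo, F.~Boccacci, S.~Fattorini, and J.~San-Miguel-Ayanz. A fast and unbiased procedure to randomize ecological binary matrices with fixed row and column totals. \emph{Nature Communications}, 5:4114, 2014.

\bibitem[Verhelst(2008)]{verhelst}
N.~D. Verhelst. An efficient MCMC algorithm to sample binary matrices with fixed marginals. \emph{Psychometrika}, 73:705--728, 2008.

\end{thebibliography}
\end{document}
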